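# Sparse Mean Estimation with Weak Signals and Few Moments via Gradual Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $k$-sparse mean from $\epsilon$-corrupted samples of a distribution with covariance at most $\sigma^2I_d$. Ma, Chen, He, Fattahi and Hu obtain the optimal error $O(\sigma\sqrt\epsilon)$ from $\tilde O(k/\epsilon)$ samples, assuming a third-moment bound and nonzero entries of size $\Omega(\sigma\sqrt\epsilon)$. We give a polynomial-time estimator that, with the same moment bound and sample size, only needs entries of size $\sigma\sqrt\epsilon\,k^{-1/6}$. The factor becomes $1/\log k$ with no moment assumption beyond the covariance. It becomes $k^{-1/4}$ under a mixed fourth-moment condition, and this exponent is optimal for statistical query algorithms. With more samples, still logarithmic in the dimension, no condition on the entries is needed. Earlier efficient estimators required four moments for this. The main tool is a truncation that acts over many scales and preserves a sparse covariance bound under only two moments.

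## 1 Introduction

Heavy tails and corrupted observations are easy to handle one coordinate at a time. In high dimensions, however, the coordinate-wise errors add up, and controlling their sum efficiently is much harder. We consider this problem for a distribution $\mathbb P$ on $\mathbb R^d$ with $k$-sparse mean $\mu^\star$ and covariance at most $\sigma^2I_d$.

**Definition 1.1 (Strong contamination model).** An $\epsilon$-corrupted sample arises from $n$ independent draws from $\mathbb P$ when an adversary, who sees all the draws, replaces at most $\epsilon n$ of them.

The best possible error is of order $\sigma\sqrt\epsilon$. It can be attained with $\tilde O(k/\epsilon)$ samples, but efficient algorithms are believed to need about $k^2$ samples in the worst case [DKS17, BB20]. Ma et al. [MCH+23, Theorems 4.1 and 4.2] avoid this barrier under two further assumptions:
$$\mathbb E|X_i-\mu_i^\star|^3\lesssim\sigma^3/\sqrt\epsilon\quad\text{for all }i,\qquad \mu^\star_{\min}:=\min_{\mu^\star_i\ne0}|\mu^\star_i|\gtrsim\sigma\sqrt\epsilon .$$
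The second assumption makes each nonzero entry detectable on its own. Below that level the adversary can hide any single entry, so the support cannot be recovered exactly. This leaves a question.

> *Can an efficient estimator attain the optimal error with linearly many samples when no entry is individually detectable? How many moments does it need?*

We show that it can, and that two moments already give an improvement. One condition covers all our cases. For $p\in[2,4]$ and a constant $\kappa\ge1$, it reads
$$\mathbb E\big|(X_i-\mu_i^\star)(X_j-\mu_j^\star)\big|^{p/2}\le\kappa\,\sigma^p\epsilon^{1-p/2}\qquad\text{for all }i\ne j. \tag{$\mathrm M_p$}$$
By Cauchy–Schwarz, $(\mathrm M_2)$ follows from the covariance bound, and $(\mathrm M_3)$ follows from the third-moment assumption above. Condition $(\mathrm M_4)$ holds under bounded fourth moments. It also holds for pairwise independent coordinates with only finite variance.

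Our contributions are as follows (see also Table 1).

- **Weaker signals.** Under the moment assumption of [MCH+23], the required signal strength drops by a factor $k^{1/6}$. Neither $k$ nor $\mu^\star_{\min}$ has to be known.
- **Fewer moments.** With no signal assumption, $O(k^{p/(p-2)}\log d/\epsilon)$ samples suffice for every $p\in(2,4]$. Under the covariance bound alone, $O(e^{\sqrt k}\log d/\epsilon)$ samples suffice.
- **A matching lower bound at $p=4$.** For fixed $\epsilon$, the error is governed by the entries of $\mu^\star$ below roughly $\sigma n^{-1/4}$. For every profile of entries, efficient statistical query algorithms must lose this part of the mean.

| Estimator | Assumption beyond covariance | Required $\mu^\star_{\min}/(\sigma\sqrt\epsilon)$ | Samples | Time |
|---|---|---|---|---|
| [Dep20, PBR20] | none | none | $k$ | exponential |
| [DKLP22] | fourth moments | none | $k^2$ | polynomial |
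| [IP26] | fourth moments | none | $k^4$ | $\tilde O(d^2k^{O(\log k)}/\epsilon^2)$ |
| [MCH+23] | third moments | $1$ | $k$ | near-linear |
| **This paper** | none | $1/\log k$ | $k$ | polynomial |
| **This paper** | $(\mathrm M_3)$ | $k^{-1/6}$ | $k$ | polynomial |
| **This paper** | $(\mathrm M_4)$ | $k^{-1/4}$ | $k$ | polynomial |
| **This paper** | $(\mathrm M_p)$, $p>2$ | none | $k^{p/(p-2)}$ | polynomial |
| **This paper** | none | none | $e^{\sqrt k}$ | polynomial |

*Table 1. Every row has error $O(\sigma\sqrt\epsilon)$. Sample sizes are upper bounds in units of $\log(d)/\epsilon$, at constant confidence. "Polynomial" means $(nd)^{O(1)}$ with an absolute exponent.*

## 2 Related Work

**Robust sparse mean estimation.** Balakrishnan et al. [BDLS17] gave efficient estimators for Gaussian data using the semidefinite relaxation of [dGJL07]. The sum-of-squares method of [DKK+22] allows an unknown covariance but needs many moments. Faster algorithms appear in [Pen24, IP26].

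Our work is closest to [MCH+23], whose two-stage design we keep, and to Diakonikolas, Kane, Lee and Pensia [DKLP22]. From the latter we take the sequence of block averaging, truncation and filtering. They observed that clipping can inflate the covariance, and they assumed fourth moments to prevent it. Under their assumption, the $k^{-1/4}$ threshold also follows by combining their theorem with our thresholding and refitting arguments. Their dependence on the failure probability is better than ours.

**Techniques.** Our filter is the standard weighted one [DKK+17, DHL19]. The identity behind our truncation is a matrix form of the IMS localization formula for Schrödinger operators [CFKS87, Section 3.1]. We apply it with a logarithmic cutoff to the magnitudes of the coordinates of one sample. The lower bound uses the correlation method of [FGR+17] and a mean-matching mixture as in [DKS17].

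**Notation.** The norm $\|x\|_{2,s}$ is the Euclidean norm of the $s$ largest entries of $x$ in absolute value. The vector $x_T$ keeps the entries indexed by $T$, and $x^{\le\lambda}$ keeps those with $|x_i|\le\lambda$. Let $S$ be the support of $\mu^\star$. Unless stated otherwise, constants depend only on $\kappa$. For a symmetric matrix $A$, put
$$\|A\|_{(s)}=\max_{M\in\mathcal X_s}\langle M,A\rangle,\qquad \mathcal X_s=\Big\{M\succeq0:\ \operatorname{tr}M=1,\ \sum_{i,j}|M_{ij}|\le s\Big\}.$$
This functional is subadditive and monotone in the semidefinite order, and $\|I_d\|_{(s)}=1$. The set $\mathcal X_s$ contains $vv^\top$ for every $s$-sparse unit vector $v$. Also,
$$\|A\|_{(s)}\le\max_i|A_{ii}|+s\max_{i\ne j}|A_{ij}|. \tag{1}$$
Throughout, $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0\le1/100$, and $\delta\in(0,1)$ is the failure probability. We write
$$\Gamma=\frac{\epsilon n}{\log(2d/\delta)},\qquad \Lambda_p(s)=\begin{cases}s^{p/(p-2)},&2<p\le4,\\ e^{\sqrt s},&p=2.\end{cases}$$

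## 3 Overview of Our Approach

We start from median-of-means. Shuffle the sample uniformly at random and form $J=\lfloor n/B\rfloor$ blocks of size $B=\lfloor1/(100\epsilon)\rfloor$. Let $z_r$ be $\sqrt B/\sigma$ times the mean of block $r$, and let $z_r^\circ$ be its value before corruption. The $z_r^\circ$ are i.i.d. with mean $\theta=\sqrt B\mu^\star/\sigma$ and covariance $\Sigma\preceq I_d$. When $n\ge B$, we have
$$B\ge\frac1{200\epsilon},\qquad J\ge50\epsilon n,\qquad \#\{r:z_r\ne z_r^\circ\}\le J/50 .$$

**Approximate support recovery.** The coordinate-wise median has $\ell_\infty$-error $O(\sigma\sqrt\epsilon)$. Suppose we can obtain the same error in $\|\cdot\|_{2,s}$. Then fewer than $s$ coordinates are wrong by more than $O(\sigma\sqrt{\epsilon/s})$. Thresholding at that level may lose some larger entries, but their total norm is only $O(\sigma\sqrt\epsilon)$. So exact support recovery is unnecessary, and $s$ can be chosen to fit the sample size.

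**Gradual truncation.** To obtain this guarantee by filtering, we need bounded data whose covariance is bounded in $\|\cdot\|_{(s)}$. With only two moments, clipping at any level can increase that quantity from $1$ to $\Omega(s)$ (Appendix B). We use instead
$$\phi(x)=x\cos a(x),\qquad a(x)=\frac\pi2\min\Big\{1,\ \frac1N\log_+\frac{|x|}L\Big\},$$
where $\log_+=\max\{\log,0\}$ and
$$(L,N)=\begin{cases}(s^{1/(p-2)},\,1),&p>2,\\ (s,\,\sqrt s/4),&p=2.\end{cases}$$
Thus $\phi(x)=x$ on $[-L,L]$, and $|\phi(x)|\le\min\{|x|,U\}$ with $U=Le^N$. In both cases $L\ge\sqrt s$. We apply $\phi$ coordinate-wise.

In the algorithm, $K_1$ is the constant of Lemma 5.3, and $C_0=15(11+\sqrt{K_1})$.

> **Algorithm 1: Robust sparse mean estimation via gradual truncation**
>
> **Input:** the sample, the parameters $\epsilon,\sigma,p,\kappa$, and an integer $s\ge1$.
>
> **Stage 1**
>
> 1. *Pre-processing.* Compute the coordinate-wise median of $z_1,\dots,z_J$. If $s=1$, call it $\tilde\theta$ and go to step 4. Otherwise round it to the nearest $c\in\mathbb Z^d$.
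> 2. *Truncation.* Set $y_r=\phi(z_r-c)$ and $\omega_r=1/J$.
> 3. *Filtering.* Let $m_\omega=\sum_r\omega_ry_r/\sum_r\omega_r$ and $A_\omega=\sum_r\omega_r(y_r-m_\omega)(y_r-m_\omega)^\top$. Find $M\in\mathcal X_s$ with $\langle M,A_\omega\rangle\ge\|A_\omega\|_{(s)}-K_1$.
>    - If $\langle M,A_\omega\rangle\le3K_1$, set $\tilde\theta=c+m_\omega$ and go to step 4.
>    - Otherwise let $h_r=(y_r-m_\omega)^\top M(y_r-m_\omega)$, multiply each $\omega_r$ by $1-h_r/\max_{r':\,\omega_{r'}>0}h_{r'}$, and repeat step 3.
> 4. *Thresholding.* Set $\tilde\mu=\sigma\tilde\theta/\sqrt B$, $\tau=C_0\sigma\sqrt{\epsilon/s}$ and $I=\{i:|\tilde\mu_i|>\tau\}$.
>
> **Stage 2**
>
> 5. Run the estimator of Proposition 4.1 on the coordinates in $I$. Return its output, extended by zeros, as $\hat\mu$.

## 4 Main Result

### 4.1 Stage 1: Locating the Strong Entries via Coarse-grained Estimation

**Theorem 4.1 (Guarantee for Stage 1).** *Let $\mathbb P$ have a $k$-sparse mean $\mu^\star$ and covariance at most $\sigma^2I_d$, and let it satisfy $(\mathrm M_p)$. Suppose $\Gamma\ge C\Lambda_p(s)$ for a sufficiently large constant $C$. Given an $\epsilon$-corrupted sample, Stage 1 runs in time $(nd)^{O(1)}$, and in time $O(nd)$ if $s=1$. With probability at least $1-\delta/2$, the following hold.*

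- ***Error.** We have $\|\tilde\mu-\mu^\star\|_{2,s}\le C_0\sigma\sqrt\epsilon$ and*
$$\|\tilde\mu_I-\mu^\star\|_2\le3C_0\sigma\sqrt\epsilon\,\big(1+\sqrt{k/s}\big).$$
- ***Support.** Let $T=\{i\notin I:|\mu_i^\star|>2\tau\}$ be the set of missed strong entries. Then*
$$|I\setminus S|+|T|<s,\qquad \|\mu_T^\star\|_2\le2C_0\sigma\sqrt\epsilon .$$

**Comparison to the existing results.** For $s=1$ and $p=2$, the theorem gives error $O(\sigma\sqrt{k\epsilon})$ in linear time, and exact support recovery when $\mu^\star_{\min}>2C_0\sigma\sqrt\epsilon$. These are the guarantees of [MCH+23, Theorem 4.1], without the third moment. For $s\le k$, both the error and the signal threshold improve by a factor of order $\sqrt s$.

**Proof sketch.** For $p=2$, consider a recentered sample $w$. Its outer product is the sum of $\phi(w)\phi(w)^\top$, a positive semidefinite matrix, and a remainder. The remainder is small for coordinates of similar magnitude, because they are damped almost equally. For coordinates of very different magnitudes, it is small because their product is much less than the larger square. Its expected entries are therefore $O(N^{-2})=O(1/s)$, which suffices by (1). For $p>2$, condition $(\mathrm M_p)$ controls the removed tails directly. In both cases the truncated data are bounded, so the covariance bound transfers to the sample.

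### 4.2 Stage 2: Achieving the Optimal Rate via Fine-grained Estimation

We use the following dense estimator.

**Proposition 4.1 ([DKP20, Proposition 1.6], with failure probability $e^{-\epsilon n}$).** *Let $\epsilon\le\epsilon_0$ and $\epsilon n\ge1$. There is a polynomial-time algorithm that takes $\epsilon$ and an $\epsilon$-corrupted sample of size $n$ from a distribution on $\mathbb R^m$ with covariance at most $\sigma^2I_m$. With probability at least $1-e^{-\epsilon n}$, it estimates the mean with $\ell_2$-error $O(\sigma\sqrt\epsilon+\sigma\sqrt{m/n})$.*

**Theorem 4.2 (Guarantee for the full algorithm).** *In the setting of Theorem 4.1, suppose also that $n\ge Ck/\epsilon$. Algorithm 1 runs in time $(nd)^{O(1)}$, and with probability at least $1-\delta$,*
$$\|\hat\mu-\mu^\star\|_2\le O(\sigma\sqrt\epsilon)+\big\|(\mu^\star)^{\le2\tau}\big\|_2 .$$

**Corollary 4.1.** *Let $\mathbb P$ be as in Theorem 4.1, and let $n\ge C'(k+\log(2d/\delta))/\epsilon$ for a sufficiently large constant $C'$. Take the largest $s$ with $C\Lambda_p(s)\le\Gamma$, a choice that does not involve $k$. Then $\|\hat\mu-\mu^\star\|_2=O(\sigma\sqrt\epsilon)$ with probability at least $1-\delta$ in each of the following cases:*

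1. *$p>2$ and $\mu^\star_{\min}\ge C'\sigma\sqrt\epsilon\,\Gamma^{-(p-2)/(2p)}$;*
2. *$p=2$ and $\mu^\star_{\min}\ge C'\sigma\sqrt\epsilon/\log\Gamma$;*
3. *$\Gamma\ge C\Lambda_p(k)$, with no condition on $\mu^\star_{\min}$.*

Taking $\Gamma\asymp k$ in the first two cases gives the thresholds in Table 1. To our knowledge, case 3 is the first guarantee with optimal error, time $(nd)^{O(1)}$ and sample size logarithmic in $d$ for arbitrary sparse means under fewer than four moments.

We next give a lower bound. A statistical query (SQ) algorithm accesses a distribution $\mathbb D$ through the oracle $\mathrm{VSTAT}(n)$, which models $n$ samples [FGR+17]. Given $f:\mathbb R^d\to[0,1]$ with $\mathbb E_{\mathbb D}f=b$, the oracle may return any number within $\max\{1/n,\sqrt{b(1-b)/n}\}$ of $b$.

**Theorem 4.3 (SQ lower bound).** *Let $d\ge16k^2$, let $\mu\in\mathbb R^d$ be any $k$-sparse vector, and let $t\ge1$ be an integer. Put $\lambda=\sigma\epsilon$ if $t=1$, and $\lambda=\sigma\epsilon(2t)^{-1/2}n^{-1/4}$ if $t\ge2$. Consider an SQ algorithm making at most*
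$$\frac1{32n}\Big(\frac d{4k^2}\Big)^{t+1}$$
*queries. There are distributions $\mathbb P,\mathbb Q$ and a $\mathrm{VSTAT}(n)$ oracle for $(1-\epsilon)\mathbb P+\epsilon\mathbb Q$ such that:*

- *$\mathbb P$ has independent coordinates of variance at most $\sigma^2$, and its mean is a permutation of $\mu$;*
- *with probability at least $1/2$, the algorithm's $\ell_2$-error is at least $\|\mu^{\le\lambda}\|_2/\sqrt2$.*

**Comparison to the existing lower bounds.** The bounds of [DKS17, BB20] concern the worst sparse mean, whereas Theorem 4.3 applies to each profile of entries. Fix $\epsilon$, and let $d\ge\max\{k^3,n\}$ be large. A large constant $t$ then covers any given polynomial number of queries. The hard distributions satisfy $(\mathrm M_4)$. At $p=4$, with $s$ as in Corollary 4.1, the cutoffs $2\tau$ and $\lambda$ differ by a factor $O(\log^{1/4}(2d/\delta))$.

In particular, when $n=\tilde O(k)$, a mean with $k$ entries equal to $\lambda$ forces error $\tilde\Omega(\sigma k^{1/4})$. So the exponent $1/4$ in Table 1 cannot be increased in this model.

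The case $t=1$ concerns running time. For $k\gg1/\epsilon$ and $k,n=d^{o(1)}$, entries of size $\sigma\epsilon$ already require $d^{2-o(1)}$ queries to reach the optimal error.

## 5 Proofs

Section 5.1 collects two preliminary facts. Sections 5.2–5.4 prove the three theorems in order.

### 5.1 Preliminaries

We use Bernstein's inequality in the following form. If $\zeta_1,\dots,\zeta_J$ are i.i.d. with $|\zeta_1|\le b$ and $\mathbb E\zeta_1^2\le v$, then
$$\Pr\Big(\Big|\frac1J\sum_r\zeta_r-\mathbb E\zeta_1\Big|>\eta\Big)\le2\exp\Big(-\frac{J}{2(v/\eta^2+b/\eta)}\Big). \tag{2}$$

Call $c\in\mathbb Z^d$ *admissible* if $\|c-\theta\|_\infty\le3$. Each coordinate of an admissible vector has at most seven possible values. The next lemma is proved in Appendix A.

**Lemma 5.1 (Block means).** *Under the assumptions of Theorem 4.1:*

1. *With probability at least $1-\delta/4$, the coordinate-wise median of the $z_r$ is within $2$ of $\theta$ in $\ell_\infty$. Its rounding is then admissible.*
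2. *There is a constant $K$ such that, for each fixed admissible $c$, the vector $w=z_1^\circ-c$ satisfies $\mathbb Ew_i^2\le10$ for all $i$, and $\mathbb E|w_iw_j|^{p/2}\le K$ for $i\ne j$.*

### 5.2 Proof of Theorem 4.1

We first bound the effect of truncation on the population.

**Lemma 5.2 (Gradual truncation).** *Fix an admissible $c$, and let $w=z_1^\circ-c$, $m=\theta-c$ and $y=\phi(w)$. Then*
$$\|\mathbb Ey-m\|_\infty\le10/L,\qquad \|\operatorname{Cov}(y)\|_{(s)}=O(1).$$

*Proof.* Let $u=w-y$. Then $|u_i|\le|w_i|\mathbf 1\{|w_i|>L\}$, so $\mathbb E|u_i|\le10/L$. This proves the first claim.

*Case 1: $p>2$.* If $u_iu_j\ne0$, then $|w_iw_j|>L^2$. Hence, for $i\ne j$,
$$\mathbb E|u_iu_j|\le L^{2-p}\,\mathbb E|w_iw_j|^{p/2}\le K/s .$$
Also $\mathbb Eu_i^2\le10$ and $\operatorname{Cov}(y)\preceq2\Sigma+2\mathbb Euu^\top$. By (1), $\|\operatorname{Cov}(y)\|_{(s)}\le2+2(10+K)$.

*Case 2: $p=2$.* Put $a_i=a(w_i)$ and $\bar y_i=w_i\sin a_i$. The cosine subtraction formula gives
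$$ww^\top=yy^\top+\bar y\bar y^\top+\Xi,\qquad \Xi_{ij}=w_iw_j\big(1-\cos(a_i-a_j)\big). \tag{3}$$
If $w_iw_j=0$, then $\Xi_{ij}=0$. Otherwise assume $|w_j|\le|w_i|$, and put $x=|w_j|/|w_i|\in(0,1]$. By the definition of $a$,
$$|a_i-a_j|\le\frac\pi{2N}\log\frac1x .$$
Using $1-\cos\vartheta\le\vartheta^2/2$ and $x\log^2x\le4/e^2$, we obtain
$$|\Xi_{ij}|\le\frac{\pi^2}{8N^2}\,w_i^2\,x\log^2x\le\frac{w_i^2+w_j^2}{N^2}.$$
Therefore $\mathbb E|\Xi_{ij}|\le320/s$.

Write $m'=\mathbb Ey$. Take expectations in (3) and discard $\mathbb E\bar y\bar y^\top\succeq0$ to get
$$\operatorname{Cov}(y)\preceq\Sigma-\mathbb E\Xi+mm^\top-m'm'^\top .$$
Since $\|m\|_\infty\le3$ and $\|m-m'\|_\infty\le10/s$, the entries of $mm^\top-m'm'^\top$ are at most $160/s$ in absolute value. Now use $\Sigma\preceq I_d$, and apply (1) to the remaining terms. ∎

The center chosen by the algorithm depends on the data, so the empirical bound must hold for all admissible centers at once.

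**Lemma 5.3 (Empirical moments).** *There is a constant $K_1\ge1$ such that, with probability at least $1-\delta/4$, the following holds for every admissible $c$. The empirical mean $\hat m$ and covariance $\hat\Sigma$ (normalized by $1/J$) of the points $y_r^\circ=\phi(z_r^\circ-c)$ satisfy*
$$\|c+\hat m-\theta\|_{2,s}\le11,\qquad \|\hat\Sigma\|_{(s)}\le K_1 .$$

*Proof.* With $y$ as in Lemma 5.2, apply (2) to the following statistics. The values of $v$ come from Lemma 5.1 and $|y_i|\le\min\{|w_i|,U\}$.

| Statistic | $b$ | $v$ | Accuracy $\eta$ |
|---|---|---|---|
| $y_i$ | $U$ | $10$ | $1/s$ |
| $y_i^2$ | $U^2$ | $10U^2$ | $1$ |
| $y_iy_j$, $i\ne j$ | $U^2$ | $KU^{4-p}$ | $1/s$ |

In each row, $v/\eta^2+b/\eta=O(s^2U^{4-p}+sU^2)$. This is $O(\Lambda_p(s))$ in both cases:

- If $p>2$, then $U=eL$ and $s^2L^{4-p}=sL^2=s^{p/(p-2)}$.
- If $p=2$, then $s^2U^2=s^4e^{\sqrt s/2}=O(e^{\sqrt s})$.

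Each statistic depends on at most two coordinates of $c$, so there are at most $63d^2$ of them over all admissible centers. Moreover, $J\ge50C\Lambda_p(s)\log(2d/\delta)$. For large $C$, a union bound shows that all the stated accuracies hold with probability at least $1-\delta/4$.

On this event, Lemma 5.2 gives
$$\|c+\hat m-\theta\|_{2,s}\le\sqrt s\,(1/s+10/L)\le11 .$$
Since $|\mathbb Ey_i|\le4$, the matrix $\hat\Sigma-\operatorname{Cov}(y)$ has diagonal entries at most $10$ and off-diagonal entries at most $10/s$ in absolute value. The covariance bound follows from (1) and Lemma 5.2. ∎

The analysis of the filter is standard, and we include it for completeness.

**Lemma 5.4 (Filtering).** *Suppose $\|\hat\Sigma\|_{(s)}\le K_1$, and $y_r=y_r^\circ$ outside a set $\mathcal O$ of at most $J/50$ indices. Then step 3 stops after at most $J$ updates, with $\|m_\omega-\hat m\|_{2,s}\le\sqrt{K_1}$.*

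*Proof.* Let $\mathcal G=[J]\setminus\mathcal O$. We show by induction that the weight removed from $\mathcal G$ never exceeds the weight removed from $\mathcal O$. While this holds, $W:=\sum_{r\in\mathcal G}\omega_r\ge24/25$.

Fix any $M\in\mathcal X_s$, and write $|x|_M^2=x^\top Mx$ and $V=\langle M,A_\omega\rangle$. Put $\nu_r=1/J-\omega_r\mathbf 1\{r\in\mathcal G\}$, so that $0\le\nu_r\le1/J$ and $\sum_r\nu_r\le1/25$. The identities $\sum_r\omega_r(y_r-m_\omega)=0$ and $\sum_r(y_r^\circ-\hat m)=0$ give
$$W(m_\omega-\hat m)=-\sum_r\nu_r(y_r^\circ-\hat m)+\sum_{r\in\mathcal O}\omega_r(y_r-m_\omega).$$
By Cauchy–Schwarz,
$$|m_\omega-\hat m|_M^2\le\Big(\frac{25}{24}\Big)^2\Big(\sqrt{K_1/25}+\sqrt{V/50}\Big)^2\le\frac{K_1}{10}+\frac V{20}. \tag{4}$$

If the algorithm updates the weights using $M$, then $V>3K_1$. Consequently,
$$\sum_{r\in\mathcal G}\omega_rh_r\le\langle M,\hat\Sigma\rangle+|m_\omega-\hat m|_M^2\le1.1K_1+\frac V{20}\le\frac V2 .$$
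Since $\sum_r\omega_rh_r=V$, the update removes at least as much weight from $\mathcal O$ as from $\mathcal G$. This completes the induction.

Each update sets a positive weight to zero, so there are at most $J$ updates. At termination, $\|A_\omega\|_{(s)}\le4K_1$. Apply (4) with $M=vv^\top$ for each $s$-sparse unit vector $v$. ∎

*Proof of Theorem 4.1.* Work on the events of Lemmas 5.1 and 5.3. Put $\Delta=\tilde\mu-\mu^\star$ and $R=C_0\sigma\sqrt\epsilon=\tau\sqrt s$. For $s\ge2$, Lemmas 5.3 and 5.4 give
$$\|\Delta\|_{2,s}\le\frac\sigma{\sqrt B}\big(11+\sqrt{K_1}\big)\le R .$$
For $s=1$, the same bound follows from Lemma 5.1.

Hence the set $\mathcal E=\{i:|\Delta_i|>\tau\}$ has fewer than $s$ elements, and $\|\Delta_{\mathcal E}\|_2\le R$. Every $i\in I\setminus S$ lies in $\mathcal E$. Every $i\in T$ satisfies
$$|\Delta_i|\ge|\mu_i^\star|-\tau>|\mu_i^\star|/2>\tau ,$$
so $T\subseteq\mathcal E$ and $\|\mu^\star_T\|_2\le2R$. As $T$ and $I$ are disjoint, the support statement follows. We also obtain
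$$\|\mu^\star_{I^c}\|_2\le2R+\big\|(\mu^\star)^{\le2\tau}\big\|_2 . \tag{5}$$
The right side is at most $2R+2\tau\sqrt k$. Since $I\subseteq\mathcal E\cup S$, we have $\|\Delta_I\|_2\le R+\tau\sqrt k$. Adding the two bounds proves the error statement.

Steps 1, 2 and 4 take $O(nd)$ arithmetic operations. Step 3 solves at most $J+1$ semidefinite programs to constant additive accuracy. Their entries are $O(U^2)=O(n)$, and $I_d/d$ is strictly feasible for $s\ge2$. This takes polynomial time. ∎

### 5.3 Proof of Theorem 4.2 and Corollary 4.1

The set $I$ depends on the sample, so we control Stage 2 on every set it could equal. Let
$$\mathcal F=\{F\subseteq[d]:|F\setminus S|<s\}.$$
This family is deterministic. It has at most $2^k(2d)^s$ members, each of size at most $k+s$.

For fixed $F$, the projected data form an $\epsilon$-corrupted sample from the marginal of $\mathbb P$ on $F$. Since $\Lambda_p(s)\ge s$, our assumptions imply
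$$\epsilon n\ge\tfrac C2\big(k+s\log(2d/\delta)\big).$$
Imagine running the estimator of Proposition 4.1 on every $F\in\mathcal F$. All the runs have error $O(\sigma\sqrt\epsilon)$, except with probability at most $2^k(2d)^se^{-\epsilon n}\le\delta/2$. On the event of Theorem 4.1, we have $I\in\mathcal F$. Adding (5) proves Theorem 4.2.

For the corollary, take $C'$ large enough that $\Gamma\ge\max\{C^2,eC\}$. The chosen $s$ satisfies
$$s\ge\tfrac12(\Gamma/C)^{(p-2)/p}\quad\text{if }p>2,\qquad s\ge\tfrac18\log^2\Gamma\quad\text{if }p=2 .$$
In cases 1 and 2, a large $C'$ therefore ensures $\mu^\star_{\min}>2\tau$, so $(\mu^\star)^{\le2\tau}=0$. In case 3 we have $s\ge k$, so $\|(\mu^\star)^{\le2\tau}\|_2\le2\tau\sqrt k\le2C_0\sigma\sqrt\epsilon$. ∎

### 5.4 Proof of Theorem 4.3

**The instances.** By scaling, take $\sigma=1$. Keep $h=\mu-\mu^{\le\lambda}$ fixed. Form a random vector $w$ by placing the nonzero entries of $\mu^{\le\lambda}$ at distinct uniformly random positions outside the support of $h$. At least $d/2$ positions are available.

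Let $\xi=1$ with probability $1-\epsilon$, and $\xi=-(1-\epsilon)/\epsilon$ otherwise. Then $\mathbb E\xi=0$ and $|\xi w_i|\le1$. Given $\xi$, let $Z$ have independent $\pm1$ coordinates with means $\xi w_i$. Let $\mathbb D_w$ be the law of $h+Z$. It has the form $(1-\epsilon)\mathbb P+\epsilon\mathbb Q$, where $\mathbb P$ has mean $h+w$ and the required properties.

**Correlations.** Let $\mathbb D_0$ be the law for $w=0$, and let $1+g_w$ be the density of $\mathbb D_w$ with respect to it. For an independent copy $\xi'$ of $\xi$, the inner products in $L^2(\mathbb D_0)$ are
$$\langle g_w,g_{w'}\rangle=\mathbb E_{\xi,\xi'}\prod_i(1+\xi\xi'w_iw_i')-1 .$$
The linear terms vanish. Put $\gamma=\lambda^2/\epsilon^2\le1$. If the supports of $w$ and $w'$ share $j$ positions, then
$$|\langle g_w,g_{w'}\rangle|\le(1+\gamma)^j-1-j\gamma .$$
This is always at most $2^j$. For $j\le t$ it is at most $1/(4n)$: it vanishes if $t=1$, and otherwise it is at most $(j\gamma)^2$ with $j\gamma\le1/(2\sqrt n)$.

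For fixed $w$, a random $w'$ shares at least $j$ positions with probability at most $(2k^2/d)^j$. With $\rho=4k^2/d\le1/4$, this gives
$$\mathbb E_{w'}\big[|\langle g_w,g_{w'}\rangle|\,\mathbf 1\{j>t\}\big]\le\sum_{j>t}\rho^j\le2\rho^{t+1}. \tag{6}$$

**One query.** Fix $f$, and write $b_w=\mathbb E_{\mathbb D_w}f$. Let $\mathcal A$ be the set of $w$ for which $b_0$ is not a legal answer, and let $\beta=\Pr(w\in\mathcal A)$. Suppose $\beta>0$. For $w\in\mathcal A$, the definition of the oracle implies
$$0<\operatorname{Var}_{\mathbb D_0}(f)\le b_0(1-b_0)\le b_w(1-b_w)+|b_w-b_0|\le2n(b_w-b_0)^2 .$$
We have $b_w-b_0=\langle f-b_0,g_w\rangle$. Let $\varsigma_w$ be its sign. Cauchy–Schwarz and (6) give
$$\frac{\beta^2}{2n}\le\big\|\mathbb E_w[\mathbf 1_{\mathcal A}(w)\,\varsigma_w\,g_w]\big\|^2\le\frac{\beta^2}{4n}+2\beta\rho^{t+1}.$$
Hence $\beta\le8n\rho^{t+1}$.

**Putting everything together.** Let the oracle return $b_0$ whenever that is legal, and $b_w$ otherwise. Fix the algorithm's random bits, and let $x$ be its output when every query is answered according to $\mathbb D_0$. By a union bound over these queries, it outputs $x$ for at least a $3/4$ fraction of the $w$.

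Any two vectors $w$ with $\|x-h-w\|_2<\|\mu^{\le\lambda}\|_2/\sqrt2$ have intersecting supports. Such vectors therefore have total probability at most $2k^2/d\le1/8$. So the claimed error occurs with probability at least $5/8$ over $w$ and the random bits, and hence for some fixed $w$. ∎

## 6 Conclusion

Optimal robust estimation from linearly many samples does not require individually detectable entries. Under the third-moment assumption of [MCH+23], the entries can be smaller by a factor $k^{1/6}$. Under the covariance bound alone, they can be smaller by a factor $\log k$.

Our threshold is proved optimal only at $p=4$, for fixed $\epsilon$, in the SQ model, and up to a logarithmic factor. We do not determine the best exponent for $p<4$, nor whether $\operatorname{poly}(k)\log d/\epsilon$ samples suffice for an efficient estimator at $p=2$. For $s\ge2$ our running time is polynomial rather than near-linear, and Theorem 4.3 suggests that some such loss is necessary.

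## Appendix A: Block Means under the Strong Contamination Model

*Proof of Lemma 5.1.* By Chebyshev's inequality, $\Pr(|z^\circ_{r,i}-\theta_i|>2)\le1/4$. By Hoeffding's inequality, in every coordinate this event occurs for at most $0.4J$ blocks, except with probability $de^{-0.045J}\le\delta/4$. Corruption adds at most $0.02J$ blocks. So more than half of the values lie within $2$ of $\theta_i$, which proves part 1.

For part 2, we have $\mathbb Ew_i^2\le1+9$. Let $q=p/2\in[1,2]$ and $i\ne j$. For the $l$-th clean sample in the block, let $P_l$ and $Q_l$ be coordinates $i$ and $j$ of $(X_l-\mu^\star)/\sigma$. Then
$$(z^\circ_{1,i}-\theta_i)(z^\circ_{1,j}-\theta_j)=\mathbb EP_1Q_1+\frac1B\sum_l\big(P_lQ_l-\mathbb EP_1Q_1\big)+\frac1B\sum_{l\ne l'}P_lQ_{l'} .$$
The first term is at most $1$ in absolute value. The third has second moment at most $\mathbb EP_1^2\,\mathbb EQ_1^2+(\mathbb EP_1Q_1)^2\le2$.

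For the middle term we use the von Bahr–Esseen inequality [vBE65]: independent centered variables satisfy $\mathbb E|\sum_l\zeta_l|^q\le2\sum_l\mathbb E|\zeta_l|^q$ for $1\le q\le2$. Together with $(\mathrm M_p)$, it bounds the $q$-th moment of that term by
$$2^{1+q}\kappa(B\epsilon)^{1-q}\le1600\kappa .$$
Finally, recentering from $\theta$ to $c$ adds at most $3+3+9$ to the $L^q$ norm of the product. ∎

## Appendix B: Limits of Coordinate-wise Truncation

The range $U$ of our truncation cannot be substantially reduced by choosing a different odd function. This is a limit of the method, and it does not give a lower bound for the estimation problem.

**Proposition B.1.** *Let $\psi$ be odd, with $\psi(1)=1$ and $|\psi|\le U$. Suppose $\operatorname{Cov}(\psi(z))\preceq KI_s$ for every centered $z\in\mathbb R^s$ with covariance at most $I_s$ and $\max_i\mathbb E|z_i|^p\le1$. Then, for some $c_p>0$ depending only on $p$,*
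$$U\ge c_p(s/K)^{1/(p-2)}\quad\text{if }p>2,\qquad \log(4U)\ge c_2\sqrt{s/K}\quad\text{if }p=2 .$$

*Proof.* Fix $H\ge1$. With probability $1-(2H)^{-p}$, let $z=0$. Otherwise draw a uniform sign $\varsigma$, and let the coordinates independently equal $2\varsigma H$ with probability $1/3$ and $-\varsigma H$ with probability $2/3$. The coordinates are centered and uncorrelated, with $p$-th moments at most $1$.

Put $g(x)=\psi(x)/x$. The sum $s^{-1/2}\sum_i\psi(z_i)$ has mean zero. Conditioning on $\varsigma$ and on $z\ne0$, Jensen's inequality gives
$$K\ge\operatorname{Var}\Big(s^{-1/2}\sum_i\psi(z_i)\Big)\ge\frac s9\,(2H)^{2-p}\big(g(2H)-g(H)\big)^2. \tag{7}$$
Choose $l$ with $2U\le2^l<4U$. Summing over $H=1,2,\dots,2^{l-1}$ yields
$$\frac12\le g(1)-g(2^l)\le3\sqrt{K/s}\,\sum_{j=1}^l2^{j(p/2-1)} ,$$
and both claims follow. ∎

For clipping at level $U\ge1$, we have $g(U)-g(2U)=1/2$. At $p=2$, inequality (7) then gives $K\ge s/36$, however large $U$ is.
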